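# Least Favorable Priors Under Quadratic Loss for a Restricted Location Parameter: A Transition at the Cauchy Tail

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study minimax estimation under quadratic loss of a location parameter in $[-d,d]$ from one observation, as $d\to\infty$. The noise has two regularly varying tails of index $\alpha\in(0,2)$ whose ratio has a positive finite limit. We find the minimax risk to first order and prove that the least favorable priors, rescaled to $[-1,1]$, converge weakly to a purely atomic distribution. If $\alpha\le1$, this limit puts all its mass on the two endpoints. If $1<\alpha<2$, it puts no mass there and has infinitely many atoms. For $\alpha\le1$ and bounded densities with a symmetric tail expansion, including the Student and symmetric stable densities, we also find the second-order term of the risk and the profile of the vanishing interior mass. For standard Cauchy noise the minimax risk is $(\frac12+\frac2\pi)d-C_0\sqrt d+o(\sqrt d)$, with an explicit constant $C_0$. In this case the least favorable prior concentrates near two points, although its number of atoms grows faster than $d$.

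*AMS subject classifications:* 62C20, 62C10, 62F30. *Key words and phrases:* minimax, location parameter, least favorable prior, Cauchy distribution, nonmonotone rules.

## 1 Introduction

We consider a location parameter $\theta$ which is known to lie in $[-d,d]$ and is observed once, through $Z=\theta+V$. Kamberova and Mintz (1999) study this model under zero-one loss. In their Example 3.2 they turn, for comparison, to Cauchy noise and quadratic loss. There the least favorable prior sits on $\{-d,d\}$ until $d\approx2.83$. An atom then appears at the origin, and its mass grows as far as they follow it, to $d\approx3.70$. We ask whether the prior goes on spreading into the interior as $d$ increases.

**Definition 1.1 (The minimax problem):** Let $V\sim F$. A rule is a Borel function $\delta:\mathbb R\to[-d,d]$, with risk $R(\delta,\theta)=\mathrm E(\delta(\theta+V)-\theta)^2$. The minimax risk is
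$$\rho(d)=\inf_\delta\sup_{|\theta|\le d}R(\delta,\theta).$$
We describe priors by the distribution $\mu$ of $\theta/d$ on $[-1,1]$, and write $r_d(\mu)$ for the Bayes risk. Throughout, $\mu_d$ denotes any least favorable prior, that is, any maximizer of $r_d$.

Such a prior exists, and $r_d(\mu_d)=\rho(d)$. Indeed, $\max\inf=\inf\max$ for a payoff which is continuous and concave on a compact convex set in its first variable, and convex in its second (Fan, 1953). Apply this to priors and continuous rules, which approximate every Bayes rule in mean square.

**Definition 1.2 (Tail index):** Let $T(u)=\Pr[|V|>u]$ and $0<\alpha<2$. We say that $F$ has tail index $\alpha$ if, as $u\to\infty$,
$$\frac{T(tu)}{T(u)}\to t^{-\alpha}\quad(t>0),\qquad \frac{\Pr[V>u]}{T(u)}\to p_+\in(0,1).$$
We put $p_-=1-p_+$. No density is assumed. The Cauchy distribution has tail index 1.

For normal noise, Casella and Strawderman (1981) found the same progression from two atoms to three. Bickel (1981) showed that $\rho(d)=1-\pi^2/d^2+o(d^{-2})$ and that $\mu_d$ converges to the density $\cos^2(\pi x/2)$; see also Levit (1980). The work closest to ours is that of Melkman and Ritov (1987), who extended this theory to non-normal noise under moment conditions. Priors on the boundary are known to be least favorable for *small* parameter spaces in considerable generality (DasGupta, 1985). Wu and Verdú (2011) study the Bayes risk of a fixed prior as the noise becomes small. We know of no earlier description of $\mu_d$ for large $d$ when the variance is infinite. Kamberova and Mintz cite a 1998 preprint of Cherkassky and Mintz on quadratic loss, which we have not seen.

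We obtain three groups of results. First, for every tail index $\alpha\in(0,2)$, we find $\rho(d)$ to first order and show that $\mu_d$ has a purely atomic limit. The limit gives the endpoints mass one when $\alpha\le1$, and mass zero when $\alpha>1$. Thus, for Cauchy noise the spreading is eventually reversed, and its index is the largest one for which the prior returns to the endpoints. Second, for $\alpha\le1$ and densities satisfying Definition 3.1, we find the second term of $\rho(d)$ and the distribution of the mass left in the interior. Third, we solve the three-point Cauchy case of Kamberova and Mintz in closed form.

Section 2 treats the limit of the least favorable priors. Section 3 treats the interior mass and the three-point case. Section 4 collects the conclusions.

## 2 Limits of Least Favorable Priors

In this section $F$ has tail index $\alpha\in(0,2)$. On the unit scale we observe $x+V/d$, where $x=\theta/d$. The noise is usually negligible, so a good rule must nearly reproduce any observation in $[-1,1]$. The risk comes from rare errors of order one. This suggests the following problem.

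**Definition 2.1 (The limit problem):** Let $k(v)=\alpha p_\pm|v|^{-1-\alpha}$ for $\pm v>0$. Let $D$ be the set of Borel functions $\xi:\mathbb R\to[-1,1]$ with $\xi(y)=y$ on $[-1,1]$. Define
$$S(\xi,x)=\int_{\mathbb R}(\xi(y)-x)^2k(y-x)\,dy,\qquad B(\mu)=\inf_{\xi\in D}\int S(\xi,x)\,\mu(dx),$$
and $K=\sup_\mu B(\mu)$. The infimum is attained, uniquely up to null sets, by the rule $\xi_\mu\in D$ with
$$\xi_\mu(y)=\frac{\int x\,k(y-x)\,\mu(dx)}{\int k(y-x)\,\mu(dx)},\qquad |y|>1.\tag{2.1}$$

**Observation 2.1** The functional $B$ is finite and weakly continuous. The infimum defining it may be restricted to Lipschitz rules.

*Proof.* The contribution of $|y|\le1$ to $S(\xi,x)$ is a continuous function of $x$ which does not depend on $\xi$. For $|y|=1+a>1$, the posterior loss $\int(\xi_\mu(y)-x)^2k(y-x)\,\mu(dx)$ is weakly continuous in $\mu$. It is at most
$$G(y)=\sup_{|x|\le1}(\operatorname{sgn}y-x)^2k(y-x)\le C\min\{a^{-\alpha/2},a^{-1-\alpha}\}.$$
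Since $G$ is integrable, the first claim follows.

Let $\chi_n$ be a Lipschitz function with values in $[0,1]$, equal to 0 for $|y|\le1+1/n$ and to 1 for $|y|\ge1+2/n$. Outside $[-1,1]$, use the rule $(1-\chi_n)\operatorname{sgn}+\chi_n\xi_\mu$. It is Lipschitz, because $\xi_\mu'$ is bounded on $|y|\ge1+1/n$. By convexity its posterior loss is at most $G$. Its integrated risk therefore exceeds $B(\mu)$ by at most $\int_{1<|y|<1+2/n}G$, which tends to 0. ∎

**Observation 2.2** Let $\mu$ maximize $B$ among priors on a closed set $A\subset[-1,1]$. Then
$$S(\xi_\mu,x)\le B(\mu)\quad\text{for all }x\in A,\quad\text{with equality }\mu\text{-a.e.}\tag{2.2}$$
For $A=[-1,1]$ the maximizer is unique.

*Proof.* Let $\mu^t$ be $(1-t)\mu$ plus an atom of mass $t\in(0,1)$ at $x$. Then
$$B(\mu)\ge B(\mu^t)\ge(1-t)B(\mu)+tS(\xi_{\mu^t},x).$$
Hence $S(\xi_{\mu^t},x)\le B(\mu)$, and Fatou's lemma gives the inequality in (2.2) as $t\downarrow0$. Equality holds $\mu$-a.e. because $\int S(\xi_\mu,x)\,\mu(dx)=B(\mu)$.

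Let $\mu,\mu'$ be maximizers on $[-1,1]$. By (2.2), $\xi_\mu$ attains $B(\mu')$, so $\xi_\mu=\xi_{\mu'}$ on $(1,\infty)$. On this interval $U_\mu(y)=\int(y-x)^{-\alpha}\mu(dx)$ satisfies
$$\frac{U_\mu'(y)}{U_\mu(y)}=-\frac{\alpha}{y-\xi_\mu(y)},\qquad \lim_{y\to\infty}y^\alpha U_\mu(y)=1.$$
Thus $U_\mu=U_{\mu'}$. Expanding in powers of $1/y$ shows that $\mu$ and $\mu'$ have the same moments. ∎

We denote the maximizer on $[-1,1]$ by $\mu^*$, and write $\xi^*=\xi_{\mu^*}$.

**Theorem 2.1** If $F$ has tail index $\alpha\in(0,2)$, then $\rho(d)\sim Kd^2T(d)$ and $\mu_d\to\mu^*$ weakly as $d\to\infty$.

*Proof.* Let $\nu_d$ be the distribution of $V/d$, divided by $T(d)$. Fix $\varepsilon>0$. On $\{|v|>\varepsilon\}$, the finite measures $\nu_d$ converge weakly to $k(v)\,dv$. By Karamata's theorem (Feller, 1971, Section VIII.9),
$$\int_{|v|\le\varepsilon}v^2\,\nu_d(dv)\to\frac{\alpha}{2-\alpha}\,\varepsilon^{2-\alpha}.\tag{2.3}$$

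*Upper bound.* Let $\xi\in D$ be Lipschitz and let $\delta(z)=d\,\xi(z/d)$. Then
$$\frac{R(\delta,dx)}{d^2T(d)}=\int(\xi(x+v)-\xi(x))^2\,\nu_d(dv)\to S(\xi,x)\tag{2.4}$$
uniformly in $|x|\le1$, because the integrands are uniformly bounded, uniformly Lipschitz, and uniformly $O(v^2)$. The limit is continuous in $x$. By Observation 2.1, along any sequence on which $\mu_d\to\mu$,
$$\limsup\frac{\rho(d)}{d^2T(d)}\le B(\mu).\tag{2.5}$$

*Lower bound.* Take a prior whose density $g$ is continuous on $\mathbb R$ and positive exactly on $(-1,1)$. Put $m_i(y)=\int v^ig(y-v)\,\nu_d(dv)$. The Bayes risk is the expected posterior variance, so
$$\frac{r_d(g)}{d^2T(d)}=\int\Big(m_2(y)-\frac{m_1(y)^2}{m_0(y)}\Big)dy.$$
Here and below, $0/0=0$. The integrand is nonnegative. For $|y|>1$ it converges to the posterior loss of $\xi_g(y)$ in the limit problem.

For $|y|<1$, we have $m_2(y)\to\int(y-x)^2k(y-x)g(x)\,dx$. Also $m_0(y)\to\infty$, since $T(d)m_0(y)\to g(y)>0$. Splitting at $|v|=\varepsilon$ and using Cauchy–Schwarz gives
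$$|m_1(y)|\le\Big(m_0(y)\,\|g\|_\infty\int_{|v|\le\varepsilon}v^2\,\nu_d(dv)\Big)^{1/2}+O_\varepsilon(1).$$
By (2.3), letting $d\to\infty$ and then $\varepsilon\to0$, we get $m_1^2/m_0\to0$.

Fatou's lemma now gives $\liminf\rho(d)/(d^2T(d))\ge B(g)$. Such priors are weakly dense, so this lower limit is at least $K$. Together with (2.5), this proves the risk asymptotics and shows that every limit point of $\mu_d$ maximizes $B$. ∎

The next theorem is our main result. Its proof uses two classical devices, convexity of the risk as in DasGupta (1985) and analyticity of the risk as in Ghosh (1964). Formula (2.7) below decides which one applies.

**Theorem 2.2** Let $F$ have tail index $\alpha$.

(i) If $0<\alpha\le1$, the support of $\mu^*$ is $\{-1,1\}$. The rule $\xi^*$ is Lipschitz, $S(\xi^*,\cdot)$ is Lipschitz and strictly convex on $[-1,1]$, and the rule $d\,\xi^*(z/d)$ has maximum risk $(1+o(1))\rho(d)$.

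(ii) If $1<\alpha<2$, then $\mu^*\{-1,1\}=0$. The measure $\mu^*$ is purely atomic, and the accumulation points of its atoms are exactly $-1$ and $1$.

*Proof.* For $\xi\in D$ and $a>0$, put $\phi_+(a)=1-\xi(1+a)$ and $\phi_-(a)=1+\xi(-1-a)$. Separating $y>x$ from $y<x$ gives
$$S(\xi,x)=\alpha p_+H_+(1-x)+\alpha p_-H_-(1+x),\tag{2.6}$$
where, omitting the subscript,
$$H(s)=\frac{s^{2-\alpha}}{2-\alpha}+\int_0^\infty\frac{(s-\phi(a))^2}{(s+a)^{1+\alpha}}\,da.$$
For $s>0$, expanding the square yields
$$H(s)=\frac{2s^{2-\alpha}}{\alpha(2-\alpha)}-2s\int_0^\infty\frac{\phi(a)\,da}{(s+a)^{1+\alpha}}+\int_0^\infty\frac{\phi(a)^2\,da}{(s+a)^{1+\alpha}}.\tag{2.7}$$

If the support of $\mu$ omits an endpoint, the corresponding function $\phi$ for $\xi_\mu$ is bounded away from zero, and $S(\xi_\mu,\cdot)$ is infinite at that endpoint. By (2.2), the support of a maximizer on $\{-1,1\}$, or on $[-1,1]$, therefore contains both endpoints.

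(i) Let $\mu$ maximize $B$ among priors on $\{-1,1\}$, and let $w=\mu\{1\}\in(0,1)$. For $\xi_\mu$,
$$\phi_+(a)=\frac{2(1-w)u}{w+(1-w)u},\qquad u=\Big(\frac a{a+2}\Big)^{1+\alpha},$$
and $\phi_-$ is obtained by exchanging $w$ and $1-w$. Both functions are increasing, bounded, Lipschitz, and $O(a^{1+\alpha})$ at 0. In particular, each term of (2.7) has a bounded derivative on $(0,2]$, and the formula extends continuously to $s=0$.

The first term of (2.7) is convex since $\alpha\le1$. The third is strictly convex. Integration by parts turns the second into
$$-\frac2\alpha\int_0^\infty\big[(s+a)^{1-\alpha}-a(s+a)^{-\alpha}\big]\phi'(a)\,da,$$
which is convex because the bracket is concave in $s$ and $\phi'\ge0$.

Thus $S(\xi_\mu,\cdot)$ is strictly convex. By (2.2) it equals $B(\mu)$ at both endpoints, so it is at most $B(\mu)$ everywhere. Hence $\mu=\mu^*$. The last claim follows from (2.4) and Theorem 2.1.

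(ii) Take $\xi=\xi^*$, and suppose that $\mu^*\{1\}=w>0$. By (2.1),
$$\frac{\phi_+(a)}a\le\frac1w\int\frac{(1-x)\,a^\alpha}{(1-x+a)^{1+\alpha}}\,\mu^*(dx).$$
The right side is at most $1/w$ and tends to 0 as $a\downarrow0$. Substitute $a=su$ in (2.7), and write $\psi_s(u)=\phi_+(su)/s$:
$$\frac{H_+(s)-H_+(0)}{s^{2-\alpha}}=\frac2{\alpha(2-\alpha)}-2\int_0^\infty\frac{\psi_s(u)\,du}{(1+u)^{1+\alpha}}-\int_0^\infty\psi_s(u)^2\Big[\frac1{u^{1+\alpha}}-\frac1{(1+u)^{1+\alpha}}\Big]du.$$
We have $0\le\psi_s(u)\le u/w$, and $\psi_s(u)\to0$ as $s\downarrow0$. Since $1<\alpha<2$, both integrals tend to 0 by dominated convergence.

On the other hand, $H_-(2-s)-H_-(2)=O(s)=o(s^{2-\alpha})$. Therefore $S(\xi^*,1-s)>S(\xi^*,1)=K$ for small $s$, contrary to (2.2). The endpoint $-1$ is treated in the same way.

Finally, (2.7) is analytic on $\operatorname{Re}s>0$, and its last two terms are $O(|s|^{1-\alpha})$ there as $|s|\to\infty$. So $S(\xi^*,\cdot)$ extends analytically to the strip $|\operatorname{Re}x|<1$, and
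$$\operatorname{Re}S(\xi^*,it)\sim\frac{2}{2-\alpha}\cos\frac{\pi(2-\alpha)}2\;t^{2-\alpha}\to\infty\qquad(t\to\infty).$$
This function is not constant, so the set $\{x\in(-1,1):S(\xi^*,x)=K\}$ has no accumulation point in $(-1,1)$. By (2.2) this set carries $\mu^*$. Both endpoints belong to the support and have no mass, so the atoms accumulate at both. ∎

The rule $\xi^*$ is nonmonotone: by (2.1), it tends to the mean of $\mu^*$ at both $+\infty$ and $-\infty$. Insisting on monotonicity costs a constant factor.

**Corollary 2.1** Let $F$ have tail index $\alpha\in(0,2)$. The minimax risk among nondecreasing rules is asymptotic to $K_0d^2T(d)$, where
$$K_0=\frac2{2-\alpha}\max_{|x|\le1}\big[p_+(1-x)^{2-\alpha}+p_-(1+x)^{2-\alpha}\big]>K.$$

*Proof.* Let $\xi_0$ be truncation to $[-1,1]$. By (2.6) and (2.7), $K_0=\max_xS(\xi_0,x)$, so (2.4) gives the upper bound. Since $\xi_0\ne\xi^*$ on a set of positive measure, $K_0\ge\int S(\xi_0,x)\,\mu^*(dx)>K$.

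Let $d\,\zeta_d(z/d)$ be nondecreasing rules with maximum risk $O(d^2T(d))$. For each $|x|\le1$, $\zeta_d(x+V/d)\to x$ in probability. Monotonicity forces $\zeta_d\to\xi_0$ pointwise, and hence uniformly. Restricting the integral to $|v|>\varepsilon$ and then letting $\varepsilon\downarrow0$, we obtain
$$\liminf\int(\zeta_d(x+v)-x)^2\,\nu_d(dv)\ge S(\xi_0,x).\qquad∎$$

**Example 2.1** Let $p_\pm=\frac12$ and $\alpha\le1$. By uniqueness, $\mu^*$ gives each endpoint mass $\frac12$. Evaluating $B(\mu^*)$ gives
$$K=\frac{\alpha\,2^{1-\alpha}}{2-\alpha}+2\alpha\int_1^\infty\frac{dy}{(y+1)^{1+\alpha}+(y-1)^{1+\alpha}}.$$
For the standard Cauchy distribution, $T(d)\sim2/(\pi d)$, $K=1+\pi/4$, and $K_0=2$. Thus $\rho(d)\sim(\frac12+\frac2\pi)d$, and this is attained asymptotically by
$$\delta(z)=\begin{cases}z,&|z|\le d;\\[2pt] \dfrac{2d^2z}{d^2+z^2},&|z|>d.\end{cases}$$
The best nondecreasing rule is worse by the limiting factor $8/(4+\pi)\approx1.12$.

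The two-point prior itself has Bayes risk $d^2/\sqrt{1+d^2}\sim d$. So the limit of the least favorable priors is not asymptotically least favorable: the mass away from the endpoints disappears in the limit, yet affects the risk to first order. We describe this mass next.

## 3 Prior Mass in the Interior

**Definition 3.1 (The tail expansion):** We say that $F$ has a symmetric tail expansion of index $\alpha\in(0,1]$ if it has a bounded density $f$ such that, for some $c>0$,
$$f(v)=c|v|^{-1-\alpha}+O(|v|^{-1-2\alpha})\qquad(|v|\to\infty).$$
In this case $p_\pm=\frac12$, and we put $\tau=2c/(\alpha d^\alpha)\sim T(d)$.

Student's distribution with $\alpha$ degrees of freedom satisfies this condition. So does the symmetric $\alpha$-stable distribution (Feller, 1971, Section XVII.6).

**Definition 3.2 (The profile):** For $|x|<1$, let
$$\Gamma(x)=K-S(\xi^*,x),\qquad j(x)=\frac\alpha4\big[(1-x)^{-\alpha}-(1+x)^{-\alpha}\big],$$
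$$\sigma(x)=\frac{|j(x)|}{\sqrt{\Gamma(x)}},\qquad \kappa=2\int_{-1}^1|j(x)|\sqrt{\Gamma(x)}\,dx.$$
We extend $\Gamma$ by zero to $\mathbb R$.

By Theorem 2.2(i), $\Gamma$ is Lipschitz, and on $(-1,1)$ it lies between two positive multiples of $1-|x|$. Hence $0<\kappa<\infty$.

Let $f_d(v)=d\,f(dv)$ be the density of $V/d$. Below, $d$ is large and $C$ denotes constants independent of $d$. Definition 3.1 gives
$$|f_d(v)-\tau k(v)|\le C\tau k(v)\min\{1,(d|v|)^{-\alpha}\},\qquad f_d(v)\le C\tau(|v|+1/d)^{-1-\alpha}.\tag{3.1}$$
Consequently, for $1/d\le s\le1$,
$$\int\min\{|v|,1\}f_d(v)\,dv\le C\tau\log d,\qquad \int_{|v|\le s}|v|f_d(v)\,dv\le C\tau s^{1-\alpha}\log d.\tag{3.2}$$
Since $\xi^*$ is bounded and Lipschitz, we also have
$$|x-\xi^*(y)|\le C\min\{|x-y|,1\}\qquad(|x|\le1).\tag{3.3}$$

**Observation 3.1** Let $F$ satisfy Definition 3.1. For a prior $\mu$, put
$$m(y)=\int f_d(y-x)\,\mu(dx),\qquad J(y)=\int(x-\xi^*(y))f_d(y-x)\,\mu(dx),$$
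$$\mathcal E_d(\mu)=\tau\int\Gamma\,d\mu+\int_{\mathbb R}\frac{J(y)^2}{m(y)}\,dy.$$
Then, uniformly in $\mu$,
$$r_d(\mu)/d^2=K\tau-\mathcal E_d(\mu)+O(\tau^2\log d).\tag{3.4}$$

*Proof.* By (3.1) and (3.3), the risk of $\xi^*$ on the unit scale differs from $\tau S(\xi^*,x)$ by at most
$$C\tau\int\min\{v^2,1\}\,k(v)\min\{1,(d|v|)^{-\alpha}\}\,dv=O(\tau^2\log d).$$
The posterior mean is $\xi^*+J/m$. Its integrated risk is smaller than that of $\xi^*$ by $\int J^2/m$. ∎

**Theorem 3.1** Let $F$ have a symmetric tail expansion of index $\alpha\in(0,1]$. Then
$$\rho(d)=d^2\big[K\tau-\kappa\tau^{3/2}+o(\tau^{3/2})\big].\tag{3.5}$$
Moreover, for every compact interval $I\subset(-1,1)$,
$$\tau^{-1/2}\mu_d(I)\to\int_I\sigma(x)\,dx.\tag{3.6}$$

*Proof. Step 1: a nearly least favorable prior.* Fix $\varepsilon>0$ and let $g=\sigma+\varepsilon$. Then $g$ is even and continuous on $(-1,1)$, and lies between two positive multiples of $(1-|x|)^{-\alpha-1/2}$. Constants in this step may depend on $\varepsilon$.

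Let $\eta=d^{-3/4}$, and let $\lambda$ be the measure with density $\sqrt\tau\,g$ on $|x|\le1-\eta$. Since $\alpha+\frac12\le1+\frac\alpha2$, its mass $M$ satisfies
$$M\le C\sqrt\tau\,\eta^{-\alpha/2}=O(d^{-\alpha/8}).$$
Take $\mu=(1-M)\mu^*+\lambda$. Then $\tau\int\Gamma\,d\mu\le\tau^{3/2}\int_{-1}^1\Gamma g$. We estimate $\int J^2/m$ over three regions.

(a) Suppose $\big||y|-1\big|<2\eta$. By Cauchy–Schwarz, (3.1) and (3.3),
$$J^2/m\le\int(x-\xi^*(y))^2f_d(y-x)\,\mu(dx)\le C\tau.$$
This region contributes $O(\tau\eta)=o(\tau^{3/2})$.

(b) Suppose $|y|=1+a$ with $a\ge2\eta$. The nearer endpoint atom gives $m(y)\ge\tau k(a)/4$. The function $h(x)=(x-\xi^*(y))k(y-x)$ satisfies $h(1)+h(-1)=0$ by (2.1). On $[-1,1]$ it satisfies $|h|\le Cak(a)$ and $|h'|\le Ck(a)$ by (3.3). Since $\lambda$ is symmetric,
$$\Big|\int h\,d\mu\Big|=\Big|\int[h(x)-h(\operatorname{sgn}x)]\,\lambda(dx)\Big|\le Ck(a)\sqrt\tau\int_0^1\frac{\min\{s,a\}}{s^{3/2}}\,ds\le Ck(a)\sqrt{\tau\min\{a,1\}}.$$
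By (3.1) and (3.3),
$$\Big|J(y)-\tau\int h\,d\mu\Big|\le C\tau k(a)\cdot\min\{a,1\}(da)^{-\alpha}.$$
The factor $\min\{a,1\}(da)^{-\alpha}$ is at most $\min\{a,1\}$ and at most $C\tau$, hence at most $C\sqrt{\tau\min\{a,1\}}$. Therefore $J^2/m\le C\tau^2k(a)\min\{a,1\}$, and this region contributes $O(\tau^2\log d)$.

(c) Suppose $s=1-|y|\ge2\eta$. The endpoint atoms contribute $\tau[j(y)+o(1)s^{-\alpha}]$ to $J(y)$, uniformly in $y$. The part of $\lambda$ farther than $s/2$ from $y$ contributes at most $CM\tau s^{-\alpha}$ in absolute value. By (3.2), the remaining part contributes at most
$$C\sqrt\tau\,s^{-\alpha-1/2}\cdot\tau s^{1-\alpha}\log d\le C\tau s^{-\alpha}\cdot\sqrt\tau\,\eta^{-\alpha/2}\log d.$$
Thus $J(y)=\tau[j(y)+o(1)s^{-\alpha}]$ uniformly. Also
$$\tau^{-1/2}m(y)\ge\int_{|v|\le s/2}g(y-v)f_d(v)\,dv.$$
The right side is at least $s^{-\alpha-1/2}/C$, and it tends to $g(y)$ for fixed $y$. So $\tau^{-3/2}J^2/m$ is dominated by the integrable function $Cs^{1/2-\alpha}$, and its upper limit is at most $j^2/g$.

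Combining the three regions gives
$$\limsup\tau^{-3/2}\mathcal E_d(\mu)\le\int_{-1}^1\Big(\Gamma g+\frac{j^2}g\Big)\le\kappa+\varepsilon\int_{-1}^1\Gamma.$$
Since $r_d(\mu_d)\ge r_d(\mu)$ and $\varepsilon$ is arbitrary, (3.4) yields
$$\limsup\tau^{-3/2}\mathcal E_d(\mu_d)\le\kappa.\tag{3.7}$$

*Step 2: the least favorable prior.* Now form $m$ and $J$ from $\mu_d$, and put $\sigma_d=m/\sqrt\tau$ and $j_d=J/\tau$. By (3.7), $\mu_d(I')=O(\sqrt\tau)$ for every compact interval $I'\subset(-1,1)$.

We claim that $j_d\to j$ in $L^1(I)$. Choose $I'$ containing $I$ in its interior. By (3.2), the restriction of $\mu_d$ to $I'$ contributes $O(\sqrt\tau\log d)$ to $j_d$ in $L^1(I)$. The rest of $\mu_d$ converges weakly to $\mu^*$ by Theorem 2.1, and stays at a positive distance from $I$. By (3.1), its contribution converges boundedly to $j$ on $I$. This proves the claim.

For every bounded Lipschitz function $\varphi$, (3.2) gives
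$$\tau^{-1/2}\int\varphi\,d\mu_d=\int\varphi\,\sigma_d\,dy+O(\sqrt\tau\log d).\tag{3.8}$$
Taking $\varphi=\Gamma$ and completing the square, we obtain
$$\tau^{-3/2}\mathcal E_d(\mu_d)\ge2\int_{-1}^1|j_d|\sqrt\Gamma+\int_{-1}^1\frac{(\sqrt\Gamma\,\sigma_d-|j_d|)^2}{\sigma_d}-o(1).\tag{3.9}$$
By the claim, the first term on the right has lower limit at least $\kappa$. With (3.7) and (3.4), this proves (3.5).

It also shows that the second integral in (3.9) tends to 0. By (3.7) and (3.8), $\int_I\sigma_d$ is bounded. Cauchy–Schwarz therefore gives $\sqrt\Gamma\,\sigma_d-|j_d|\to0$ in $L^1(I)$, so
$$\sigma_d\to\sigma\quad\text{in }L^1(I)\text{ for every compact interval }I\subset(-1,1).\tag{3.10}$$
Now (3.6) follows from (3.8), on approximating the indicator of $I$ from above and below by Lipschitz functions. ∎

The convergence in (3.10) is strong enough to give information about the support of the prior.

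**Corollary 3.1** In addition to the conditions of Theorem 3.1, suppose that the characteristic function of $F$ has no real zero. Let $N_d$ be the number of support points of $\mu_d$, possibly infinite, in a fixed compact interval $I'\subset(-1,1)$ of positive length. Then $N_d/d\to\infty$.

*Proof.* Choose a compact interval $I$ of positive length in the interior of $I'$. For $u\in L^1(\mathbb R)$, define
$$(A_du)(y)=\tau^{-1/2}\int_{I'}d\cdot u\big(d(y-x)\big)\,\mu_d(dx).$$
These operators are uniformly bounded on $L^1(\mathbb R)$. We show that
$$A_du\to\sigma\int u\quad\text{in }L^1(I).\tag{3.11}$$
On a neighborhood of $I$, (3.1) gives $A_df=\sigma_d+O(\sqrt\tau)$. By (3.10), the convergence (3.11) holds for $f$ and for each translate of $f$. By Wiener's (1932) theorem, the translates of an integrable function whose Fourier transform has no real zero span a dense subspace of $L^1(\mathbb R)$. Hence (3.11) holds for every $u$.

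Take for $u$ the uniform density on $[-\ell,\ell]$. Then $A_du$ vanishes outside a set of measure at most $2\ell N_d/d$. Its limit $\sigma$ is positive almost everywhere on $I$, so $\liminf2\ell N_d/d\ge|I|$. Let $\ell\downarrow0$. ∎

**Example 3.1** Let $F$ be standard Cauchy. Then $\tau=2/(\pi d)$, $j(x)=x/(2(1-x^2))$, and $\xi^*(y)=2y/(1+y^2)$ for $|y|>1$. For such $y$,
$$\frac{\xi^*(y)-x}{y-x}=\frac1{1+x^2}\Big[\frac{x(1-x^2)}{y-x}+\frac{2(1-xy)}{1+y^2}\Big].$$
Squaring and integrating gives
$$\Gamma(x)=\frac{1-x^2}{(1+x^2)^3}\Big[1-x^4-\frac\pi4(1-6x^2+x^4)-2x(1-x^2)\log\frac{1+x}{1-x}\Big].$$
By Theorem 3.1,
$$\rho(d)=\Big(\frac12+\frac2\pi\Big)d-C_0\sqrt d+o(\sqrt d),\qquad C_0=2\Big(\frac2\pi\Big)^{3/2}\int_0^1\frac{x\sqrt{\Gamma(x)}}{1-x^2}\,dx\approx0.56,$$
and, for compact intervals $I\subset(-1,1)$,
$$\sqrt d\,\mu_d(I)\to\int_I\frac{|x|\,dx}{(1-x^2)\sqrt{2\pi\Gamma(x)}}.$$
Under Cauchy noise, the risk of a bounded rule is real-analytic and unbounded in $\theta\in\mathbb R$. It therefore has finitely many maximizers in $[-d,d]$, so each $\mu_d$ has finite support. By Corollary 3.1, the number of atoms grows faster than $d$ in every subinterval.

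We finish with the first of these interior atoms, whose mass Kamberova and Mintz report numerically.

**Theorem 3.2** Let $F$ be standard Cauchy and $d\ge2\sqrt2$. Give $\theta=0$ the mass $q=(d^2-8)/(9d^2)$, and each of $\theta=\pm d$ the mass $(1-q)/2$. This prior is least favorable if and only if $d^2\le(20+8\sqrt7)/3$. In that case
$$\rho(d)=\frac{16(1+d^2)}{9\sqrt{3(4+d^2)}}.$$

*Proof.* Put $W=\sqrt{(d^2+4)/3}\ge2$ and
$$t=\frac{W^2-4}3,\qquad b=8+4W-3W^2,\qquad \bar r=\frac{16(W^2-1)}{9W}.$$
The posterior mean is
$$\delta(z)=\frac{\frac{16}3(W^2-1)\,z(1+z^2)}{(z^2+(W-1)^2)(z^2+(W+1)^2)}=2\operatorname{Re}h(z),\qquad h(z)=\sum_\pm\frac{\frac23(W^2-1)(2\pm W)}{z+i(W\pm1)}.$$
By the Poisson formula for the upper half-plane, $\mathrm E_\theta h(Z)=h(\theta+i)$ and $\mathrm E_\theta[h(Z)^2]=h(\theta+i)^2$. For $y,y'>0$, partial fractions give
$$\mathrm E_\theta\frac1{(Z+iy)(Z-iy')}=\frac{1+2/(y+y')}{(\theta+i(y+1))(\theta-i(y'+1))}.$$
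Write $s=\theta^2$ and $\Pi(s)=(s+W^2)(s+(W+2)^2)$. These formulas yield
$$\mathrm E_\theta\delta-\theta=\frac43(W^2-1)\,\theta\Big[\frac{2-W}{s+W^2}+\frac{2+W}{s+(W+2)^2}\Big]-\theta=-\frac{\theta(s+b)(s-t)}{\Pi(s)},$$
$$\operatorname{Var}_\theta\delta=\bar r\Big[\frac{W^2(2-W)}{s+W^2}+\frac{(W-1)(W+2)^2}{s+(W+2)^2}\Big]=\bar r\Big[1-\frac{s(s+b)}{\Pi(s)}\Big].$$
The last equality in each line follows by comparing residues, using $b-W^2=4(2-W)(W+1)$ and $b-(W+2)^2=4(1-W^2)$. Hence
$$R(\delta,\theta)=\bar r-\frac{s(s+b)}{\Pi(s)}\,[\bar r-\chi(s)],\qquad \chi(s)=\frac{(s+b)(s-t)^2}{\Pi(s)}.$$
Substituting $d^2=3W^2-4$ gives $\chi(d^2)=\bar r$. So the risk equals $\bar r$ at all three atoms, and $\bar r$ is the Bayes risk.

Suppose $b\ge0$. Since $b\le W^2$, the factor $(s+b)/(s+W^2)$ is nondecreasing and lies in $[0,1]$. On $[t,d^2]$ the remaining factor of $\chi$ is also nonnegative and nondecreasing, so $\chi\le\bar r$ there. On $[0,t]$ we have $\chi\le(W-2)^2/9<\bar r$, because $b\ge0$ forces $W<3$. Thus $R\le\bar r$ on $[-d,d]$, and the prior is least favorable.

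If $b<0$, then $R>\bar r$ for small $\theta\ne0$. A least favorable prior would have a minimax Bayes rule with maximum risk $\bar r$, so this prior is not least favorable. Finally, $b\ge0$ is equivalent to $W\le(2+2\sqrt7)/3$, which is the stated bound on $d$. ∎

At $d=3$, $3.5$ and $3.70305$, the formula for $q$ reproduces the values $0.0123457$, $0.0385488$ and $0.0462882$ of Kamberova and Mintz. The exact end of the range is $d=3.7043\ldots$, slightly beyond the value $3.70305$ that they give.

## 4 Conclusions

For noise with tail index $\alpha\in(0,2)$, the rescaled least favorable priors converge to a purely atomic distribution, in contrast with the smooth limit for normal noise. Its form is decided by the term $s^{2-\alpha}$ in (2.7), where $s$ is the distance to an endpoint. For $\alpha\le1$ this term is convex, and the endpoints carry all the mass. For $\alpha>1$ it has infinite slope at 0, so that an endpoint can be neither omitted from the support nor given positive mass.

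For Cauchy noise, the growth of the central atom seen by Kamberova and Mintz is described exactly by Theorem 3.2. For large $d$, the mass of each compact interior interval on the unit scale decays like $d^{-1/2}$, while the number of atoms sharing it grows faster than $d$.

We have not determined the exact growth rate of that number, or the positions of the limiting atoms when $1<\alpha<2$.

## References

[1] Bickel, P. J. (1981). "Minimax estimation of the mean of a normal distribution when the parameter space is restricted," *Ann. Statist.* **9**, 1301–1309.

[2] Casella, G. and W. E. Strawderman (1981). "Estimating a bounded normal mean," *Ann. Statist.* **9**, 870–878.

[3] DasGupta, A. (1985). "Bayes minimax estimation in multiparameter families when the parameter space is restricted to a bounded convex set," *Sankhyā Ser. A* **47**, 326–332.

[4] Fan, K. (1953). "Minimax theorems," *Proc. Nat. Acad. Sci. USA* **39**, 42–47.

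[5] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, New York.

[6] Ghosh, M. N. (1964). "Uniform approximation of minimax point estimates," *Ann. Math. Statist.* **35**, 1031–1047.

[7] Kamberova, G. and M. Mintz (1999). "Minimax rules under zero-one loss for a restricted location parameter," *J. Statist. Plann. Inference* **79**, 205–221.

[8] Levit, B. Ya. (1980). "On asymptotic minimax estimates of the second order," *Theory Probab. Appl.* **25**, 552–568.

[9] Melkman, A. A. and Y. Ritov (1987). "Minimax estimation of the mean of a general distribution when the parameter space is restricted," *Ann. Statist.* **15**, 432–442.

[10] Wiener, N. (1932). "Tauberian theorems," *Ann. of Math.* **33**, 1–100.

[11] Wu, Y. and S. Verdú (2011). "MMSE dimension," *IEEE Trans. Inform. Theory* **57**, 4857–4879.
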